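# Limits of Uniform Sparse Signal Recovery via Rescaled Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether Rescaled Matching Pursuit (RMP) and classical Matching Pursuit (MP) converge to every $k$-sparse signal when the number of iterations is unlimited. The measurement matrix is an $N\times d$ Gaussian matrix with normalized columns, where $N$ is large and $N<d\le\exp(N^{1/4})$. If $k\ge N^{3/4}\log^{13}N$, then with high probability each algorithm converges to a wrong vector for an open set of signals on a prescribed support of size $k$. Uniform recovery therefore requires at least $k^{4/3}$ measurements up to logarithms, whereas $O(k\log d)$ suffice for Orthogonal Matching Pursuit. For the weak algorithms with a fixed parameter $t<1$, some realization fails already when $k\ge N^{1/2}\log^{13}N$. Conversely, with high probability all realizations succeed when $N\ge Ct^{-2}(k^2+k\log d)$. Thus the order $k^2$ is sharp for the weak algorithms, up to logarithms.

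**Keywords:** uniform recovery; rescaled matching pursuit; weak greedy algorithm; Gaussian matrix; lower bound

**MSC:** 41A65; 94A12; 60B20

## 1. Introduction

A vector is $k$-sparse if at most $k$ of its coordinates are nonzero. The basic task of compressed sensing is to find such a vector $x\in\mathbb R^d$ from $f=\Phi x$, where $\Phi$ has $N<d$ rows and columns $\varphi_1,\dots,\varphi_d$. Recovery is *uniform* if one matrix works for all $k$-sparse signals.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_i$ for the $i$th coordinate vector, and $\mathbb R^T$ for the vectors supported in $T$. The symbols $C,c_0$ denote positive absolute constants, which may change from line to line.

**Definition 1.** A *normalized Gaussian matrix* has columns $\varphi_i=\Gamma_i/\|\Gamma_i\|$, where the $\Gamma_i$ are independent standard Gaussian vectors in $\mathbb R^N$.

Orthogonal Matching Pursuit (OMP) selects one column per iteration and then solves a least squares problem. Zhang [1] proved the following guarantee.

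**Theorem 1.** *If the restricted isometry constant of $\Phi$ satisfies $\delta_{31k}\le1/3$, then OMP recovers every $k$-sparse signal in $30k$ iterations.*

For normalized Gaussian matrices, this hypothesis holds with high probability when $N\ge Ck\log(ed/k)$ (see [2]).

Matching Pursuit (MP) [3] omits the least squares problem. Petrova [4] showed that rescaling the approximation after each MP step restores the optimal approximation rate on the convex hull of a dictionary. Li and Ye [5] brought this idea to compressed sensing as Rescaled Matching Pursuit (RMP). For the admissible random matrices of Tropp and Gilbert [6], they obtained the next result.

**Theorem 2.** *Let $x$ be $k$-sparse and independent of an admissible matrix $\Phi$. If RMP collects $k$ distinct indices within $m$ iterations, then they form the support of $x$ with probability at least $1-4m(d-k)e^{-cN/k}$, where $c>0$ depends on the ensemble.*

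Li and Ye note that RMP lacks the Lebesgue-type inequality of OMP, and they conclude that the two methods behave alike for random matrices. However, Theorem 2 concerns one signal, and its bound becomes empty as $m\to\infty$. This leaves a natural question. *For Gaussian matrices, can enough cheap iterations replace orthogonalization in Theorem 1?*

The standard convergence guarantees for MP prevent every wrong selection, through Tropp's exact recovery condition [7,8] or a restricted isometry constant of order $k^{-1/2}$ [9]. For Gaussian matrices they use about $k^2\log d$ measurements. In the other direction, Donoho [10] and Rauhut [11] showed that greedy methods make wrong selections for some signals with random measurements. Such examples do not answer the question, because later iterations can correct a wrong selection, as they do in Theorem 1. The lower bounds of [12] concern the decay of the residual for specially designed dictionaries.

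We show that the answer is negative. Let $N<d\le\exp(N^{1/4})$, and let $k^*$ be the largest $k$ for which every realization of the algorithm converges to every $k$-sparse signal. For a normalized Gaussian matrix and large $N$, the following bounds hold with high probability for both RMP and MP:

| Selection rule | Bounds |
|---|---|
| exact | $c_0\sqrt N\le k^*\le N^{3/4}\log^{13}N$ |
| weak, with fixed $t<1$ | $c_0t\sqrt N\le k^*\le\sqrt N\log^{13}N$ |

In particular, when $d$ is proportional to $N$, neither algorithm recovers all signals at any positive sparsity ratio $k/N$. OMP does so for all sufficiently small ratios.

We treat the algorithm as a dynamical system, a viewpoint due to Davis, Mallat and Avellaneda [13]. One step of the proof is in the spirit of the blenders of Bonatti and Díaz [14]. Another uses exponential weights, as in Spencer's balancing games [15].

Section 2 defines the algorithms and reduces them to a linear model. Section 3 proves the positive result. Section 4 states the main theorem and derives it from two propositions, which are proved in Sections 5 and 6. Section 7 concludes.

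## 2. Rescaled Matching Pursuit and Its Linear Model

We include a weakness parameter, as in [4,16], and impose no stopping rule.

**Rescaled Matching Pursuit (RMP)**

**Input:** A matrix $\Phi$ with unit columns, data $f=\Phi x$, and $t\in(0,1]$.

**Step 1:** Put $x_0=0$, $r_0=f$ and $m=1$.

**Step 2:** If $r_{m-1}=0$, all later iterates equal $x_{m-1}$. Otherwise choose $i_m$ with
$$|\langle r_{m-1},\varphi_{i_m}\rangle|\ge t\max_i|\langle r_{m-1},\varphi_i\rangle|,$$
and put
$$\theta_m=\langle r_{m-1},\varphi_{i_m}\rangle,\qquad \hat x_m=x_{m-1}+\theta_m\mathbf 1_{i_m},\qquad s_m=\frac{\langle f,\Phi\hat x_m\rangle}{\|\Phi\hat x_m\|^2}.$$

**Step 3:** Put $x_m=s_m\hat x_m$ and $r_m=f-\Phi x_m$. Increase $m$ and repeat Step 2.

MP is the same algorithm with $s_m=1$. The choice $t=1$ gives *exact* selection, which is the rule of [3,5]. A *realization* is any run that obeys Step 2. Both algorithms satisfy
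$$\|r_m\|^2\le\|f-\Phi\hat x_m\|^2=\|r_{m-1}\|^2-\theta_m^2.\tag{1}$$

**Lemma 1.** *There is $M=M(\Phi)$ with the following property. Suppose that all selections after iteration $m$ are exact. For RMP, suppose also that $\|f\|\ge3/4$, $\|r_m\|\le1/4$ and $\|x_m\|\le2$. Then the iterates have a limit $x_\infty$, with $\Phi x_\infty=f$ and $\|x_\infty-x_m\|\le M\|r_m\|$.*

**Proof of Lemma 1:** The expression $\|\Phi^\top r\|_\infty$ is a norm on the range of $\Phi$. By (1), the residuals decrease geometrically at a rate depending only on $\Phi$. Since $|\theta_{n+1}|\le\|r_n\|$, this settles the case of MP.

For RMP and $n\ge m$, we have $\|\Phi\hat x_{n+1}\|\ge1/2$, and hence
$$|s_{n+1}-1|\le\frac{\|f-\Phi\hat x_{n+1}\|}{\|\Phi\hat x_{n+1}\|}\le2\|r_n\|.\tag{2}$$
It follows that $\|x_{n+1}-x_n\|\le2\|r_n\|(1+\|x_n\|)$. The product of the numbers $1+2\|r_n\|$ is bounded in terms of $\Phi$, so $\|x_n\|$ is too. Summing the increments finishes the proof. $\square$

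We now define the linear model. For MP, put $I=\{1,\dots,d\}$ and $\psi_i=\varphi_i$. For RMP, fix an index $o$ and put
$$I=\{1,\dots,d\}\setminus\{o\},\qquad\psi_i=\varphi_i-\langle\varphi_i,\varphi_o\rangle\varphi_o.$$
Let $\Psi$ have columns $\psi_i$, $i\in I$. For $e\in\mathbb R^I$, write
$$A_{il}=\langle\psi_i,\psi_l\rangle,\quad\eta_i=1-A_{ii},\quad g_i(e)=\langle\psi_i,\Psi e\rangle,\quad P_ie=e-g_i(e)\mathbf 1_i.$$
We will run the model backwards by means of the identity
$$P_l(e+\theta\mathbf 1_l)=e\iff g_l(e)=\eta_l\theta\iff g_l(e+\theta\mathbf 1_l)=\theta.\tag{3}$$

**Definition 2.** The step $e\mapsto P_le$ is *legal* if $|g_l(e)|>t|g_i(e)|$ for all $i\ne l$. The *bad set* $\mathcal B$ consists of the vectors from which finitely many legal steps lead to a vector $e$ with $\|e\|>2M\|\Psi e\|$.

The set $\mathcal B$ is an open cone. If a legal step ends in $\mathcal B$, then it starts in $\mathcal B$.

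**Lemma 2.** *Assume that no two columns of $\Phi$ are parallel. Let $S$ be an index set, with $o\in S$ in the case of RMP. If $\mathcal B$ meets $\mathbb R^{S\cap I}$, then for all $x$ in a nonempty open subset of $\mathbb R^S$, some realization converges to a vector $x_\infty\ne x$. If $t=1$, every realization does.*

**Proof of Lemma 2:** Take a legal orbit $e^0,\dots,e^n$ with $e^0\in\mathbb R^{S\cap I}$ and $\|e^n\|>2M\|\Psi e^n\|$. For MP, choose $x=e^0$. Then $x-x_m=e^m$ is a realization.

For RMP, choose $x=\mathbf 1_o+\varepsilon e^0$ with $\varepsilon>0$ small. The first exact selection is $o$. We claim that the run can be continued so that, for $0\le m\le n$,
$$x_{m+1}=\mathbf 1_o+O(\varepsilon),\qquad(x-x_{m+1})|_I=\varepsilon e^m+O(\varepsilon^2).\tag{4}$$
This holds for $m=0$. Given (4), the residual $r_{m+1}=O(\varepsilon)$ is orthogonal to $\Phi x_{m+1}=\varphi_o+O(\varepsilon)$. Hence
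$$\langle r_{m+1},\varphi_o\rangle=O(\varepsilon^2),\qquad r_{m+1}=\varepsilon\Psi e^m+O(\varepsilon^2).$$
So the index of the next legal step may be selected, and it must be selected if $t=1$. By (2), the rescaling factor is $1+O(\varepsilon)$. It changes the coordinates in $I$ by $O(\varepsilon^2)$, which proves (4) for $m+1$.

In both cases we reach an iterate with $\|x-x_m\|>M\|r_m\|$ that satisfies the size conditions of Lemma 1 strictly. Only finitely many strict inequalities are involved, so they persist near $x$. Continuing with exact selections gives $x_\infty\ne x$. $\square$

## 3. Uniform Recovery with Gaussian Measurements

We use two standard facts (see [2,17]).

(F1) For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$.

(F2) If $\varphi$ is uniform on the unit sphere of $\mathbb R^n$ and $\|y\|\le1$, then $\operatorname{Prob}\{\langle\varphi,y\rangle\ge u\}\le e^{-nu^2/2}$ for $u>0$.

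**Theorem 3.** *Let $\Phi$ be a normalized Gaussian matrix, $0<t\le1$ and $N\ge Ct^{-2}(k^2+k\log d)$. With probability at least $1-2e^{-c_0t^2N}$, for every $k$-sparse $x$, every realization of RMP or MP uses at most $2k$ distinct indices and satisfies*
$$\|x-x_m\|\le2\|f\|\Big(1-\frac{t^2}{8k}\Big)^{m/2}.$$

The proof enlarges the support until the exact recovery condition of [7,8] holds.

**Proof of Theorem 3:** Let $\Phi_T$ be the submatrix with columns in $T$, and let $\Phi_T^+$ be its pseudoinverse. By (F1) and a union bound, with probability at least $1-e^{-c_0N}$ we have $\sigma_{\min}(\Phi_T)\ge1/2$ whenever $\#T\le2k$.

Call $j\notin T$ *dangerous* for $T$ if $\sigma_{\min}(\Phi_T)\ge1/2$ and $\|\Phi_T^+\varphi_j\|_1\ge t$. For $\#T\le2k$, this $\ell_1$ norm is a maximum of at most $4^k$ linear forms in $\varphi_j$, each of norm at most $2\sqrt{2k}$. By (F2), conditionally on $\Phi_T$, the index $j$ is dangerous with probability at most $4^ke^{-t^2N/(16k)}$.

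Hence the probability that some set of size $k$ admits $k$ successive additions of dangerous indices is at most
$$d^{2k}4^{k^2}e^{-t^2N/16}\le e^{-t^2N/32}.$$
Outside these exceptional events, every support of size at most $k$ lies in a set $T$ with $\#T\le2k$ that has no dangerous index. For $r\ne0$ in the range of $\Phi_T$ and $j\notin T$,
$$|\langle r,\varphi_j\rangle|=|\langle\Phi_T^\top r,\Phi_T^+\varphi_j\rangle|<t\|\Phi_T^\top r\|_\infty,\qquad\|\Phi_T^\top r\|_\infty^2\ge\frac{\|r\|^2}{8k}.$$
The first inequality keeps all selections in $T$. The second, together with (1) and $\|x-x_m\|\le2\|r_m\|$, gives the rate. $\square$

## 4. Failure of Uniform Recovery with Gaussian Measurements

Our main result is the following.

**Theorem 4.** *Let $N$ be sufficiently large, let $N<d\le\exp(N^{1/4})$, and let $\Phi$ be an $N\times d$ normalized Gaussian matrix. Fix a set $S$ of $k$ indices. For RMP and for MP, the following statements hold with probability at least $1-\exp(-c_0\log^2N)$.*

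*(a) If $t=1$ and $k\ge N^{3/4}\log^{13}N$, then for all $x$ in a nonempty open subset of $\mathbb R^S$, every realization converges to a vector $x_\infty\ne x$.*

*(b) If $t\le1-2N^{-1/4}$ and $k\ge N^{1/2}\log^{13}N$, then for all $x$ in a nonempty open subset of $\mathbb R^S$, some realization converges to a vector $x_\infty\ne x$.*

For these realizations $\inf_m\|x-x_m\|>0$, so no stopping rule gives exact recovery. Moreover, $x-x_\infty$ is a nonzero null vector, and any $N$ columns are almost surely independent. Thus $x_\infty$ has at least $N+1-k$ nonzero coordinates outside $S$.

The idea of the proof is as follows. Bad vectors are easy to find on a linearly dependent set of columns, because the algorithm cannot see a null vector. We run the model backwards and remove the indices outside $S$ one at a time. Each removal imposes one linear equation, and so costs one dimension of a family of bad vectors. A second construction regains this dimension.

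**Notation.** Put
$$L=\log N,\qquad K=L^2,\qquad\mu=L/\sqrt N,$$
and let $h=N^{-1/2}$ in case (a) and $h=N^{-1/4}$ in case (b). From now on, "with high probability" means with probability at least $1-e^{-c_0L^2}$. This property is preserved under polynomially many intersections. All $O(\cdot)$ and $o(1)$ terms are uniform.

For RMP, fix $o\in S$ and put $\chi_i=\langle\Gamma_i,\varphi_o\rangle$ and $\gamma_i=\Gamma_i-\chi_i\varphi_o$. For MP, put $\chi_i=0$ and $\gamma_i=\Gamma_i$. Then
$$\psi_i=\frac{\kappa_i\gamma_i}{\sqrt N},\qquad\kappa_i=\Big(\frac N{\chi_i^2+\|\gamma_i\|^2}\Big)^{1/2},\qquad\eta_i=\frac{\kappa_i^2\chi_i^2}N.$$
For RMP we condition on $\varphi_o$ and all the $\chi_i$. In both cases the $\gamma_i$, $i\in I$, are then independent standard Gaussian vectors in a space of dimension $N'\in\{N-1,N\}$.

With high probability, $S\cap I$ contains disjoint sets $S_1,S_2$, each of size $\lceil L^8N^{1/4}/h\rceil$, on which $|\chi_i|\le L^{-4}$. Put $S_0=S_1\cup S_2$. Add the smallest remaining indices of $I$ to obtain a set $T^*\supset S_0$ of size $N'+1$. With high probability $|\chi_i|\le L/2$ on $T^*$, and (F1) and (F2) give the following properties.

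(R1) For distinct $i,l\in T^*$, we have $|\kappa_i-1|\le\mu$ and $|A_{il}|\le\mu$. For all distinct $i,l\in I$, we have $|A_{il}|\le N^{-1/4}$.

(R2) For $j\in T^*$ and $e\in\mathbb R^{S_0\cup\{j\}}$, we have $\|e\|/2\le\|\Psi e\|\le2\|e\|$.

In particular, $0\le\eta_i\le L^2/N$ on $T^*$, and $\eta_i\le2L^{-8}/N$ on $S_0$.

For $\zeta\in\mathbb R^3$, write $|\zeta|=\max_i|\zeta_i|$, and put
$$Q=\{\zeta\in(0,\infty)^3:\ \zeta_1/\zeta_2,\ \zeta_2/\zeta_3\in[1/2,2]\}.$$
For positive weights $\omega$, write $\|y\|_\omega=\sum_i\omega_i|y_i|$. The next definition refers to a set $W\subset S_1$ and a linear map $E_*:\mathbb R^3\to\mathbb R^W$, which Proposition 1 supplies.

**Definition 3.** Let $S_0\subset T\subset T^*$. We call $T$ *saturated* if $E_*$ is a limit of linear maps $E:\mathbb R^3\to\mathbb R^T$ with $E(Q)\subset\mathcal B$. A *seed in $T$* is an affine map $y:[1/2,2]\to\mathcal B\cap\mathbb R^T$ such that, for some distinct $a,b\in S_2$ and all $\sigma$,
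$$\|y(\sigma)-K^2\sigma\mathbf 1_a-K\mathbf 1_b\|_{\omega^0}<1/K.\tag{5}$$
Here $\omega^0=N$ on $S_1\setminus W$, and $\omega^0=1$ elsewhere.

**Proposition 1.** *With high probability there exist $W$, $E_*$ and distinct $a_*,b_*,c_*\in W$, determined by $(\gamma_i)_{i\in S_1}$, such that:*

*(i) $\|E_*\zeta-K^2\zeta_1\mathbf 1_{a_*}-K\zeta_2\mathbf 1_{b_*}-\zeta_3\mathbf 1_{c_*}\|_1\le100|\zeta|/K$ for all $\zeta$;*

*(ii) every point of $E_*(Q)$ starts an infinite legal orbit that tends to zero;*

*(iii) if there is a seed in $T$, then $T$ is saturated.*

**Proposition 2.** *With high probability, the following holds for all $S_0\subset T\subset T^*$ and $j\in T^*\setminus T$. If $T\cup\{j\}$ is saturated, then there is a seed in $T$.*

**Proof of Theorem 4:** Since $\#T^*>N'$, there is a nonzero $e^\circ\in\mathbb R^{T^*}$ with $\Psi e^\circ=0$. Adding a multiple of $e^\circ$ changes none of the $g_i$. By Proposition 1(ii), for $\zeta\in Q$ and $\varepsilon>0$ the vector $E_*\zeta+\varepsilon\zeta_1e^\circ$ has a legal orbit tending to $\varepsilon\zeta_1e^\circ$. It therefore belongs to $\mathcal B$. Letting $\varepsilon\to0$ shows that $T^*$ is saturated.

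Now apply Proposition 2 and Proposition 1(iii) alternately, removing the indices of $T^*\setminus S_0$ one at a time. We end with a seed in $S_0\subset S$, and Lemma 2 completes the proof. $\square$

## 5. Regaining a Dimension

This section proves Proposition 1. We first show that a few inner products can be prescribed almost freely.

**Lemma 3.** *With high probability, for every $U\subset S_0$ with $\#U\le6$ and every $(\lambda_u)\in[-1,1]^U$, at least $L^2$ indices $l\in S_1\setminus U$ satisfy $|\sqrt NA_{lu}-\lambda_u|\le K^{-3}$ for all $u\in U$.*

**Proof of Lemma 3:** Condition on vectors $(\gamma_u)_{u\in U}$ that satisfy (R2). The Gaussian vectors $(\langle\gamma_l,\psi_u\rangle)_{u\in U}$ are independent, and their covariance has eigenvalues in $[1/4,4]$. Each falls within $K^{-3}/3$ of a given point of the cube with probability at least $c_0K^{-18}$.

Since $\#S_1\ge\sqrt N$, the Chernoff bound shows that fewer than $L^2$ do so with probability at most $\exp(-N^{1/3})$. Take a union bound over $U$ and over a grid of mesh $K^{-3}/3$. Finally, use $|\kappa_l-1|\le\mu$. $\square$

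**Definition 4.** A *chart* consists of distinct indices $a,b,c\in S_0$, weights $\omega:T^*\to[1,N]$ with $\omega_a=1$, $\omega_b\le2$, $\omega_c\le4$, and a linear map $E:\mathbb R^3\to\mathbb R^{T^*}$ of the form
$$E\zeta=K^2\zeta_1\mathbf 1_a+K\zeta_2\mathbf 1_b+\zeta_3\mathbf 1_c+R\zeta,\qquad\|R\zeta\|_\omega\le100|\zeta|/K.$$
For $|\alpha|,|\beta|\le2$, an index $l\in S_1\setminus\{a,b,c\}$ is an *$(\alpha,\beta)$-successor* of $(a,b,c)$ if
$$\big|\sqrt N(A_{la},A_{lb},A_{lc})-(-\beta/K^2,-\alpha/K,1)\big|\le K^{-3}.$$
A $(1,0)$-successor is called *standard*.

We also write $\|\cdot\|_\omega$ for the operator norm from $|\cdot|$ to $\|\cdot\|_\omega$.

**Lemma 4.** *Given a chart, let $l$ be an $(\alpha,\beta)$-successor with $\omega_l=N$. Put $\omega'_l=1$ and $\omega'_i=\min(2\omega_i,N)$ for $i\ne l$. There is a linear form*
$$\xi_3=\alpha\zeta_3+\beta\zeta_2+O(|\zeta|/L)$$
*such that, with $\xi=(\zeta_2,\zeta_3,\xi_3)$ and $E'\zeta=K^{-1}E\xi+K^2\zeta_1\mathbf 1_l$:*

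*(i) $E'$ is a chart with indices $(l,a,b)$ and weights $\omega'$;*

*(ii) $P_lE'\zeta=K^{-1}E\xi$, and this step is legal for $\zeta\in Q$;*

*(iii) two charts with the same indices and weights satisfy $\|E'-\tilde E'\|_{\omega'}\le\frac12\|E-\tilde E\|_\omega$.*

**Proof of Lemma 4:** Since $\omega_l=N$, every $y\in\mathbb R^{T^*}$ satisfies
$$\sqrt N|g_l(y)|\le\sqrt N(|y_l|+\mu\|y\|_1)\le2L\|y\|_\omega.\tag{6}$$
Consequently,
$$\sqrt Ng_l(E\xi)=-\beta\zeta_2-\alpha\zeta_3+\xi_3+O(|\xi|/L).$$
Define $\xi_3$ by the equation $g_l(E\xi)=\eta_lK^3\zeta_1$. It has the stated form, and $|\xi|\le5|\zeta|$. Identity (3) gives $P_lE'\zeta=K^{-1}E\xi$.

The new remainder is $K^{-1}(\xi_3\mathbf 1_c+R\xi)$. Its $\omega'$-norm is at most $5K^{-1}(8+200/K)|\zeta|$, which proves (i). For $\zeta\in Q$, we have $E'\zeta=K^2\zeta_1(\mathbf 1_l+o(1))$ in $\ell_1$. So the step is legal by (R1).

For (iii), subtracting the defining equations gives $g_l(E(\xi-\tilde\xi))=-g_l((E-\tilde E)\tilde\xi)$. By (6), $|\xi_3-\tilde\xi_3|\le CL\|E-\tilde E\|_\omega|\zeta|$. The first two coordinates of $\xi$ and $\tilde\xi$ agree, so
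$$\|E'-\tilde E'\|_{\omega'}\le CLK^{-1}\|E-\tilde E\|_\omega.$$
Since $K=L^2$, this proves (iii). $\square$

For a standard successor, $\zeta\in Q$ implies $\xi\in Q$. Standard steps therefore preserve the property $E(Q)\subset\mathcal B$.

**Proof of Proposition 1:** Put $n=\lceil\log_2N\rceil+7$. By Lemma 3, we can choose distinct $l_1,\dots,l_n\in S_1$, one at a time, so that $\sqrt NA_{l_il_{i'}}$ is within $K^{-3}$ of $0$, $-1/K$ or $1$ when the cyclic distance between $i$ and $i'$ is $1$, $2$ or $3$, respectively. Each choice involves at most six conditions. Every member of this cycle is then a standard successor of its three predecessors. Take the lexicographically first such cycle, and let $W$ be its set of indices.

Put $(a_*,b_*,c_*)=(l_n,l_{n-1},l_{n-2})$. Let $\omega^*_{l_i}=\min(2^{n-i},N)$, and let $\omega^*=N$ outside $W$. Applying Lemma 4 with $l_1,\dots,l_n$ maps the closed set of charts with these indices and weights into itself. This map is a contraction. Let $E_*$ be its fixed point.

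Starting the iteration from $R=0$ shows that $E_*$ has values in $\mathbb R^W$ and depends only on the vectors indexed by $W$. Statement (i) holds because $E_*$ is a chart. For $\zeta\in Q$, a sequence of $n$ legal steps carries $E_*\zeta$ to $K^{-n}E_*\xi$, where $\xi\in Q$ and $|\xi|\le5^n|\zeta|$. This proves (ii).

For (iii), take a seed $y$ and a third index $c\in S_2$. The formula $E\zeta=\zeta_2y(\zeta_1/\zeta_2)+\zeta_3\mathbf 1_c$ extends linearly to a chart with weights $\omega^0$. For $p=(p_1,p_2)$, define the strip
$$Q(p,\varepsilon)=\{\zeta:\ \zeta_2>0,\ \zeta_1/\zeta_2\in[1/2,2],\ |\zeta_3-p_1\zeta_1-p_2\zeta_2|\le\varepsilon\zeta_2\}.$$
Since $\mathcal B$ is an open cone, compactness gives $E(Q(0,\varepsilon))\subset\mathcal B$ for some $\varepsilon\in(0,1/4]$. We have no lower bound on $\varepsilon$, so we show that it can be doubled.

Suppose that $E(Q(p,\varepsilon))\subset\mathcal B$ with $|p_1|,|p_2|\le3/2$. Choose a $(p_2-\frac1{10},p_1+\frac1{10})$-successor outside $W$ that has weight $N$. Lemma 3 provides one, since only $O(L)$ indices are excluded at any time. Lemma 4 gives
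$$\xi_3-p_1\xi_1-p_2\xi_2=-\big(\tfrac1{10}+o(1)\big)(\zeta_3-p'_1\zeta_1-p'_2\zeta_2),\qquad p'=(0,1)+O(1/L).$$
Let $\varepsilon'=\min(2\varepsilon,1/4)$ and $\zeta\in Q(p',\varepsilon')$. Then $\zeta_3/\zeta_2\in[0.7,1.3]$, so $\zeta\in Q$. The displayed form has modulus at most $\varepsilon\zeta_2/4\le\varepsilon\xi_2$, so $\xi\in Q(p,\varepsilon)$. Hence $E'(Q(p',\varepsilon'))\subset\mathcal B$.

Repeat this at least $n$ times, and until $\varepsilon=1/4$. All weights on $W$ then equal $N$. Let $(a,b,c)$ be the current indices. By Lemma 3, choose $i_1,i_2,i_3\in S_1\setminus W$ of weight $N$ so that each of the last six terms of
$$c,\ b,\ a,\ i_1,\ i_2,\ i_3,\ l_1,\ l_2,\ l_3$$
is a standard successor of its three predecessors. Again each choice involves at most six conditions.

In the step with $i_1$, the map $\zeta\mapsto\xi$ sends all of $Q$ into the current strip. From then on $E(Q)\subset\mathcal B$. Continue with $i_2,i_3$ and then go around the cycle repeatedly. After one tour the weights are $\omega^*$, so the resulting charts converge to $E_*$. Their values lie in $\mathbb R^T$, because we have only added coordinates in $S_1$. Thus $T$ is saturated. $\square$

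## 6. Removing an Index

To remove an index $j$, we build a backward orbit in which the $j$th coordinate is raised twice and then set to zero. Read forwards, this orbit starts outside the coordinate $j$ and selects $j$ three times.

**Proof of Proposition 2:** Fix $j\in T^*\setminus S_0$; a union bound covers all $j$ at the end. We first work with $E_*$ itself, and perturb it in the last step.

Condition on all $\gamma_i$ with $i\notin S_2$. A vector indexed by $S_2$ is revealed only when it is chosen. We abandon the construction if the revealed vectors violate (R1) or (R2), so these properties may be used for revealed vectors.

**Step 1: Backward steps.** A *patch* is a set
$$\{v+h\sigma w+h\tau u:\ |\sigma|,|\tau|\le1\}.$$
The initial patch has
$$v_0=K^{-2}E_*(1,1,1),\qquad w_0=E_*(0,0,1),\qquad u_0=K^{-1}E_*(0,1,0).$$
It lies in $E_*(Q)$, and its points are within $o(1)$ of $\mathbf 1_{a_*}$ in $\ell_1$.

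A step with index $l$ and *center* $z$ adds $\theta\mathbf 1_l$, where $\theta=z+h\tau'$ and $|\tau'|\le1$. Solving (3) for $\sigma$ gives $\sigma=\sigma_0+\sigma_1\tau+\sigma_2\tau'$, where
$$\sigma_0=\frac{\eta_lz-g_l(v)}{hg_l(w)},\qquad\sigma_1=-\frac{g_l(u)}{g_l(w)},\qquad\sigma_2=\frac{\eta_l}{g_l(w)}.$$
The new patch is given by
$$v'=v+h\sigma_0w+z\mathbf 1_l,\qquad w'=u+\sigma_1w,\qquad u'=\mathbf 1_l+\sigma_2w.$$
We will ensure that
$$|\sigma_0|\le1/2,\qquad|\sigma_1|\le L^{-2},\qquad|\sigma_2|\le L^{-4}.\tag{7}$$
Then $P_l$ maps the new patch into the old one. Let $l_s$ and $z_s$ be the index and center of step $s$. Every point $e^n$ of the $n$th patch has successive images $e^s$ in the earlier patches, and
$$e^n=e^0+\sum_{s\le n}\theta_s\mathbf 1_{l_s},\qquad|\theta_s-z_s|\le h,\qquad g_{l_s}(e^s)=\theta_s.\tag{8}$$
Let $p,q$ be the last two indices used, starting from $p=c_*$ and $q=b_*$. Induction gives
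$$\|w-\mathbf 1_p\|_1\le100L^{-2},\qquad\|u-\mathbf 1_q\|_1\le100L^{-4}.\tag{9}$$

We also need a *deletion step*. It solves $g_j(e)+\eta_je_j=0$ for $\sigma$, and then replaces $e$ by $e-e_j\mathbf 1_j$. This is (3) with $l=j$ and $\theta=-e_j$. It turns a patch into a segment on which the $j$th coordinate vanishes.

**Step 2: Choice of indices.** An *ordinary* step uses a new index $l\in S_2$. It is either *free* or *$\lambda$-aligned*, for a specified number $\lambda$.

Let $B$ be an absolute constant, fixed in Step 4. Give each $i\in I\setminus(S_2\cup\{j\})$ the initial mass $\pi_i=1/d$. At an ordinary step with index $l$, multiply each existing mass $\pi_i$ by $\exp(|\langle\gamma_l,\psi_i\rangle|-B)$, and then give $l$ mass $1$.

Put $m_0=\lceil L\rceil$, and divide $S_2$ into $m_0+3$ nearly equal parts. The last three are reserved for Step 6. For an ordinary step from the $n$th patch, scan part number $n\bmod m_0$ in a fixed order. Choose the first unused $l$ for which $\gamma=\gamma_l$ passes the following tests.

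(C1) We have $1\le\langle\gamma,\Psi w\rangle\le2$, $|\langle\gamma,\Psi u\rangle|\le L^{-2}$ and $|\langle\gamma,\Psi v\rangle|\le h/4$. In a $\lambda$-aligned step, also $|\langle\gamma,\psi_j\rangle-\lambda|\le L^{-3}$.

(C2) We have $\sum_i\pi_i\exp(|\langle\gamma,\psi_i\rangle|-B)\le\frac12\sum_i\pi_i$.

(C3) We have $|\langle\gamma,\Psi v_s\rangle|>h/4$ for all $s<n$ with $s\equiv n\pmod{m_0}$.

The tests do not involve the center. Since $\eta_l\le2L^{-8}/N$, test (C1) implies (7) for every center in $[1,2]$. Test (C2) keeps the total mass at most $2$.

**Step 3: The schedule.** Put
$$\delta=1/100,\qquad D=2B+5,\qquad\lambda_0=400D,\qquad Y=\sqrt Ng_j(v).$$
Set $z_0=1$. Unless stated otherwise, each center exceeds the previous one by $D/\sqrt N$. We perform three rounds, each with four stages.

1. Make $\lceil L^2\rceil$ free steps. The first center exceeds the previous one by $\delta$.
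2. While $|Y|>2\lambda_0$, make aligned steps with $\lambda=-\lambda_0\operatorname{sign}Y$.
3. Let $z,z'$ be the next two centers, and let $Y$ have its current value. Make three aligned steps with
$$\lambda=\frac{2z'+(z'+\delta)L^{-2}-Y}z,\qquad\lambda=-2,\qquad\lambda=-L^{-2}.$$
The center $z''$ of the third is specified below.
4. In the first two rounds, make a step with index $j$ and center $z'+3\delta$. In the third round, make the deletion step.

We verify inductively that this is well defined and that all centers lie in $[1,1.2]$.

Let $z^*$ be the center of the preceding step with index $j$, with $z^*=0$ in the first round. An ordinary step changes $g_j(v)$ by $O(\mu+h)$, so $g_j(v)=z^*+o(1)$ during stage 1. It also at least halves $|w_j|+2|u_j|$. Hence $|w_j|,|u_j|\le N^{-2}$ during stages 2 and 3. An aligned step with center $z$ therefore gives
$$Y'=Y+z\kappa_l\langle\gamma_l,\psi_j\rangle+h\sigma_0\sqrt Ng_j(w)=Y+z\lambda+O(L^{-3}).\tag{10}$$

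Each step of stage 2 reduces $|Y|$ by an amount between $\lambda_0/2$ and $2\lambda_0$. This stage has at most $4\sqrt N/\lambda_0$ steps, so it raises the center by at most $\delta$. In the second round it has at least $\sqrt N/(3\lambda_0)$ steps.

In stage 3 we have $|\lambda|\le3\lambda_0$. By (10), its final value of $Y$ is
$$(z'+\delta-z'')L^{-2}+O(L^{-3}),$$
and this depends continuously on $z''\in[1,2]$. Since $\sqrt N\eta_j=O(L^{-3})$, the intermediate value theorem gives $z''=z'+\delta+O(1/L)$ such that the resulting $v$ satisfies
$$g_j(v)=\eta_j(z'+3\delta)\quad\text{in rounds 1 and 2},\qquad g_j(v)=-\eta_jv_j\quad\text{in round 3}.$$
Thus $\sigma_0=0$ in stage 4. At that point (9) and (C1) give
$$\sqrt Ng_j(w)=-2+O(1/L),\qquad\sqrt Ng_j(u)=-L^{-2}+O(L^{-3}).$$
So (7) holds in stage 4, and the deletion step has a solution with $|\sigma|\le L^{-2}$.

Each round raises the center by at most $6\delta$, which closes the induction. The total number of steps lies between $c_0\sqrt N$ and $\sqrt N$. Throughout stages 1–3,
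$$|g_j(v)|\le z^*+o(1).\tag{11}$$
By (8), the deletion step has $2\le|\theta|\le2.5$.

**Step 4: The required indices exist.** Consider an ordinary step from the $n$th patch. Let $F$ be spanned by $\Psi w$, $\Psi u$ and $\Psi v/\|v\|$, together with $\psi_j$ if the step is aligned. In the latter case $p,q\ne j$.

By (8), $\|v\|_\infty\le3$ and $v_{a_*}=1+o(1)$. So a fixed fraction of the norm of $v$ lies outside $\{p,q,j\}$. By (9) and (R2), the Gram matrix of the spanning vectors has eigenvalues between two absolute constants. Since $\|v\|\le CN^{1/4}$, a standard Gaussian vector $\gamma$ passes (C1) with probability at least
$$c_0L^{-5}hN^{-1/4}.\tag{12}$$

Condition on a projection $\gamma_F$ onto $F$ that satisfies (C1), and put $\lambda=0$ for a free step. In an aligned step,
$$g_j(w)=o(1),\qquad g_j(u)=o(1),\qquad|g_j(v)|\le2,\qquad\|v\|\ge L/2.$$
In either case, the inner products of $\gamma_F-\lambda\psi_j$ with the spanning vectors have modulus at most $3$. Hence $\|\gamma_F-\lambda\psi_j\|\le C$.

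For $i\ne j$, we have $\lambda A_{ij}=o(1)$. Thus $\langle\gamma,\psi_i\rangle$ is conditionally Gaussian with bounded mean and variance at most $1$. The conditional expectation of $\exp|\langle\gamma,\psi_i\rangle|$ is therefore at most a constant $C_1$. For large $N$, this constant does not depend on $B$ or $\lambda_0$. We set $B=\log(8C_1)$. By Markov's inequality, (C2) fails with conditional probability at most $1/4$.

For (C3), we claim that for $s\le n-m_0$,
$$\operatorname{dist}(\Psi v_s,F)\ge c_0\sqrt{\min(s+1,n-s)}.\tag{13}$$
Let $U_1$ consist of $a_*$ and the ordinary indices of steps $1,\dots,s$. Let $U_2$ consist of the ordinary indices of steps $s+1,\dots,n-2$. Then $\#U_1\ge(s+1)/2$ and $\#U_2\ge(n-s)/2$. On $U_1$, the coordinates of both $v_s$ and $v$ lie in $[0.9,1.3]$. On $U_2$, those of $v_s$ vanish and those of $v$ exceed $0.9$. Using $U_1$ when $|\alpha|\le1/2$ and $U_2$ otherwise, we get
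$$\|(v_s-\alpha v)|_{U_1\cup U_2}\|\ge c_0(1+|\alpha|)\sqrt{\min(s+1,n-s)}.$$

Now let $y=v_s-\alpha v-\beta_1w-\beta_2u-\beta_3\mathbf 1_j$, with $\beta_3=0$ in a free step. Its coordinates $p,q$ show that $|\beta_1|+|\beta_2|\le C(1+|\alpha|+\|y\|)$. By (9), the restrictions of $w$ and $u$ to $U_1\cup U_2$ have norm $O(L^{-2})$. These terms can be absorbed, and (R2) gives (13).

It follows that (C3) fails with conditional probability at most
$$C\sum_{\substack{s<n\\ s\equiv n\ (\mathrm{mod}\ m_0)}}\frac h{\sqrt{\min(s+1,n-s)}}\le Ch\Big(1+\frac{\sqrt n}{m_0}\Big)=o(1).$$
So the lower bound (12) holds for all three tests together. Since $\|\Psi v_s\|\ge c_0\sqrt{s+1}$, the same sum shows that the slabs $\{|\langle\gamma,\Psi v_s\rangle|\le h/4\}$ of one residue class have total Gaussian measure $o(1)$.

Given the history, the unused vectors are independent Gaussians, each conditioned on certain earlier rejections. Every earlier acceptance region for a part lies in one of that part's slabs. Thus each conditioning event has probability at least $1/2$. For the part being scanned, (C3) ensures that this event contains the current acceptance region. So (12) remains a lower bound for each unused index of this part.

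There are at least $L^7N^{1/4}/(3h)$ such indices, so the step fails with probability at most $e^{-c_0L^2}$. The conditional densities are at most twice the Gaussian density. Hence, with high probability, we also have
$$|g_i(v_n)|\le CLN^{-1/4}\quad\text{for all }n\text{ and all }i\in S_2\text{ not yet used}.\tag{14}$$

**Step 5: The steps are legal.** We show that for all $n\ge1$, including the deletion step, and all $i\ne l_n$,
$$|g_i(e^n)|<|\theta_n|+2(h-N^{-1/2}).\tag{15}$$
In case (a), this is legality. In case (b), $|\theta_n|\ge1$, so the right side is at most $(2-t)|\theta_n|$. Legality follows from $t(2-t)\le1$.

Suppose that $i$ received mass $\pi$ at time $s$. Among steps $s+1,\dots,n$, let $\nu$ be ordinary and let $\nu'$ use $j$. The mass of $i$ never exceeds $2$. So the sum of $|\langle\gamma_l,\psi_i\rangle|$ over these ordinary steps is at most $B\nu+\log(2/\pi)$. By (8) and (R1),
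$$|g_i(e^n)-g_i(e^s)|\le\frac{2(B\nu+\log(2/\pi))}{\sqrt N}+3\nu'N^{-1/4}.\tag{16}$$
There are four cases.

- Let $i=l_s$ be an earlier ordinary index. Then $\pi=1$, $|g_i(e^s)|\le z_s+h$, and $|\theta_n|\ge z_s-h+D\nu/\sqrt N+\delta\nu'$. Since $D=2B+5$ and $\nu+\nu'\ge1$, inequality (16) gives (15).
- Let $i\notin S_2\cup\{j\}$. Use (16) with $s=0$ and $\pi=1/d$. It gives $|g_i(e^n)|\le1+o(1)+2B\nu/\sqrt N$, while $|\theta_n|\ge1+\delta/2+D\nu/\sqrt N$.
- Let $i\in S_2$ be unused. Then $g_i(e^n)=o(1)$ by (14).
- Let $i=j$. Then step $n$ is ordinary, and (11) gives $|g_j(e^n)|\le z^*+o(1)$. On the other hand, $|\theta_n|\ge z^*+\delta-h$.

This proves (15).

**Step 6: Forming a seed.** The deletion step leaves a segment $\{v+\tau u:\tau\in J\}$ in $\mathbb R^{W\cup S_2}$, with $J=[-h,h]$. Here $u$ is within $o(1)$ of a coordinate vector in $\ell_1$, and
$$\|v\|_\infty\le C,\qquad c_0N^{1/4}\le\|v\|\le CN^{1/4},\qquad\|v\|_1\le C\sqrt N.\tag{17}$$

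For a new index $l$, put $X=\langle\gamma_l,\Psi u\rangle$ and $Z=-\langle\gamma_l,\Psi v\rangle$. Equation (3) becomes $\tau=\tau_0+\tau_1\theta$, where
$$\tau_0=Z/X,\qquad|\tau_1|\le3L^{-8}N^{-1/2}/|X|.$$
This gives a new segment $\{(v+\tau_0u)+\theta(\mathbf 1_l+\tau_1u):\theta\in J'\}$. Put $\Theta=L^5\sqrt N$. Make three such steps, one from each reserved part of $S_2$, as follows.

| $J$ | Range of $X$ | Range of $Z$ | $J'$ |
|---|---|---|---|
| $[-h,h]$ | $[1,2]$ | $[-h/4,h/4]$ | $[4,20]$ |
| $[4,20]$ | $[1,2]$ | $[10,11]$ | $[\Theta,20\Theta]$ |
| $[\Theta,20\Theta]$ | $[1,2]\,N^{1/4}/\Theta$ | $[10,11]\,N^{1/4}$ | $[K\tau_0/2,\,2K\tau_0]$ |

Before each of these steps, (17) and the description of $u$ still hold. By (R2), the pair $(X,Z/\|v\|)$ has covariance bounded above and below. Each reserved index therefore qualifies independently with probability at least $c_0hN^{-1/4}$. With high probability, all three choices are possible.

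On $J'$, the term $\tau_1\theta$ is $O(L^{-8}N^{-1/2})$, $O(L^{-3})$ and $O(L^4N^{1/4})$, respectively. So $\tau$ stays in the interior of $J$. At the corresponding old point, $\max_i|g_i|$ is at most $3$, $20$ and $2\tau_0$, respectively. Adding $\theta\mathbf 1_l$ makes $g_l=\theta$ and changes every other $g_i$ by at most $\theta N^{-1/4}$. Thus all three steps are legal.

Let $b$ and $a$ be the second and third new indices. Parametrize the last segment by $\theta=K\tau_0\sigma$, and multiply it by $K/\tau_0$. Since $\tau_0\ge5\Theta$, the result is an affine map $y:[1/2,2]\to\mathbb R^{W\cup S_2}$ with
$$\|y(\sigma)-K^2\sigma\mathbf 1_a-K\mathbf 1_b\|_1=O(L^{-3}).$$
It satisfies (5), and each $y(\sigma)$ has a legal orbit into $E_*(Q)$.

**Step 7: Perturbation.** Suppose that $T\cup\{j\}$ is saturated. Choose $E:\mathbb R^3\to\mathbb R^{T\cup\{j\}}$ close to $E_*$ with $E(Q)\subset\mathcal B$. Repeat the construction with $E$ in place of $E_*$, keeping all indices, centers, intervals and the final normalization fixed.

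The patches and segments depend continuously on $E$. The conditions that the solved parameters lie inside their intervals, the legality conditions and (5) are finitely many strict inequalities on compact sets. They persist when $E$ is close enough to $E_*$.

The deletion step still makes the $j$th coordinate exactly zero, so the perturbed map $y$ has values in $\mathbb R^T$. Each value has a legal orbit into $E(Q)\subset\mathcal B$. Hence $y$ is a seed in $T$. $\square$

## 7. Conclusions

For normalized Gaussian matrices with $N<d\le\exp(N^{1/4})$, rescaling does not replace orthogonalization in uniform recovery, even with unlimited iterations. Up to logarithms, RMP and MP need at least $k^{4/3}$ measurements. For every fixed weakness parameter $t<1$, the number needed for all realizations to succeed is $k^2$ up to logarithms.

Two questions remain open. For exact selection, we have not closed the gap between the exponents $4/3$ and $2$. Also, the bad signals depend on the matrix, and the proof gives no useful lower bound on their measure or on the limiting error. Theorem 4 is therefore consistent with Theorem 2 and with the accurate approximations observed in [5]. It does not decide whether a typical signal is recovered exactly in the limit.
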